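# Designing fair multi-objective bandit algorithms against adversaries: a calibrated UCB index

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Pareto UCB1 plays uniformly among the arms whose confidence indices are not dominated, and its analysis needs fixed reward distributions. We construct an index that needs no such assumption. Consider $K$ arms, bounded reward vectors chosen by an adaptive adversary, and a known horizon $n$. For any known decision rule, however discontinuous, and any $N$ tests, the index is optimistic for all arms and accurate for the played arms, up to a cumulative error $O(\sqrt{Kn\log N})$ on the tests with high probability. For a convex class of mean rewards, the error is governed by a statistical modulus of the class. For centrally symmetric classes, in the worst case over rules and for polynomially many tests, this bound is optimal up to a logarithmic factor and an additive $\tilde O(\sqrt n)$. We extend Pareto regret and unfairness to adversarial rewards, using comparators fixed in hindsight. With the new index, the Pareto rule keeps both at $\tilde O(K\sqrt n)$ on every time interval, including on non-convex fronts. A second algorithm keeps these bounds on the whole horizon. If the rewards are stochastic, it has $O(\log^2 n)$ gap-dependent regret and, with high probability, gives all Pareto optimal arms the same probability in every round.**

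## I. Introduction

A problem with conflicting objectives usually has several best solutions, and a learner that does not know the desired trade-off should keep all of them in use. Drugan and Nowé [1] formalized this as the multi-objective multi-armed bandit (MO-MAB) problem and gave a recipe for it: compute the UCB1 index [2] of every arm in every objective, and pass the resulting table to an order relationship. Pareto dominance, followed by a uniform draw among the non-dominated arms, gives *Pareto UCB1*. It has logarithmic regret and reaches the non-convex parts of the front, which linear scalarization misses. Later work sharpened the regret [3], analysed how balanced the play can be made [4], and added linear structure [5], all for stochastic rewards.

In this paper, we carry the recipe over to adversarial rewards. Standard adversarial algorithms maximize a scalar reward, and the Pareto rule does not. Accordingly, the adversarial MO-MAB algorithms in [6], [7] optimize a single objective, and under their regret metric a fair learner can have linear regret. To our knowledge, no earlier algorithm guarantees both low regret and fair play of the whole front against an adversary. Our approach is to keep the decision rule and replace the index.

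Section II describes the model. In Section III, we extend the three metrics of [1] to adversarial rewards. For one objective, our Pareto regret is the swap regret [8].

Section IV contains the main result, a *calibrated index* for an arbitrary decision rule, together with a lower bound. Acting on calibrated forecasts goes back to Foster and Vohra [9]. The closest constructions are those of Noarov et al. [10] and Farina and Perdomo [11], from which we take the combination of a no-regret learner over tests with an expected variational inequality (see also [12]). These methods make forecasts unbiased, and [11] also treats delayed and censored outcomes. In our setting the rule alone decides what is observed and may never play some arms, so unbiased forecasts are impossible. We show that a one-sided substitute is attainable at rate $\sqrt n$, without overriding the rule to explore. We also use optimistically biased estimates [13], [14] and Donoho's construction of affine estimators from a modulus of continuity [15]. A related modulus governs ordinary adversarial regret [16], and optimistic estimates were used for adversarial constraints in [17].

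Section V applies the index to the Pareto rule and to scalarization. Section VI gives one algorithm for both stochastic and adversarial rewards, following the test-and-switch scheme of [19], [20]. Section VII concludes the paper. The longer proofs are in the Appendix.

## II. Reward vectors and decision rules

### A. The environment

There are $K\ge2$ arms, $D\ge1$ objectives and a known horizon $n\ge2$. A *table* $x$ is a $K\times D$ matrix with rows $x_i$, columns $x^d$ and entries $x_i^d$. We write $\langle x,y\rangle=\sum_{i,d}x_i^dy_i^d$, and $e_i^d$ for the unit tables. The notation $\tilde O$ hides logarithms of $K$, $D$, $n$ and the inverse failure probability.

In round $t$, the environment sees the entire past and chooses the law of a reward table $X_t\in[0,1]^{K\times D}$, with conditional mean $\mu_t$. The learner chooses a probability vector $p_t$, possibly at random, and draws an arm $I_t\sim p_t$. Given the past, these choices are independent of $X_t$. The learner observes only the row $X_{t,I_t}$.

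A deterministic adversary has $\mu_t=X_t$. The environment is *stationary* if $\mu_t$ is a fixed table $\mu$, as in [1].

The learner may know a compact convex set $\mathcal M\subseteq[0,1]^K$ that contains every column $\mu_t^d$. Let $k\ge1$ be its dimension. Without such knowledge, $\mathcal M=[0,1]^K$ and $k=K$. For linear rewards, $k$ is at most the number of features.

### B. Order relationships and rules

Arm $i$ *dominates* arm $j$ in a table $x$ if $x_i\ge x_j$ in all objectives and $x_i\ne x_j$. Let $A(x)$ be the set of non-dominated arms. The *Pareto gap* and the *edge* of arm $j$ are

$$\Delta_j(x)=\max_i\min_d\,(x_i^d-x_j^d),\qquad m_j(x)=\min_{i\ne j}\max_d\,(x_j^d-x_i^d).$$

Arms in $A(x)$ have gap zero. An arm has a positive edge if it beats each rival in some objective, whether or not it lies on the convex hull of the front.

A *rule* $\pi_t$ maps index tables $U\in[0,2]^{K\times D}$ to probability vectors over the arms. It is known to the learner at the start of round $t$ and is otherwise arbitrary. The *Pareto rule* is the uniform distribution on $A(U)$.

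## III. Performance against an adversary

Adversarial regret is obtained from stochastic regret by fixing the comparator over time and choosing it in hindsight. We apply this convention to each metric of [1]. Below, $J$ is an interval of rounds.

### A. A Pareto regret metric

Each arm $j$ is compared with one rival $\psi(j)$:

$$R(J)=\max_{\psi:[K]\to[K]}\ \sum_{t\in J}\sum_j p_{t,j}\,\min_d\big(\mu_{t,\psi(j)}^d-\mu_{t,j}^d\big).\tag{1}$$

In a stationary environment, $R([n])=\sum_{t,j}p_{t,j}\Delta_j(\mu)$, whose expectation is the expected Pareto regret of [1].

### B. An unfairness metric

Let $A_t=\arg\max_ip_{t,i}$ be the *favoured* arms, and let $u_{t,j}=\max_ip_{t,i}-p_{t,j}$ be the *shortfall* of arm $j$. Over $J$, the total probability of any arm exceeds that of $j$ by at most $\sum_{t\in J}u_{t,j}$.

An arm has a valid complaint if it falls short while beating every favoured arm in some objective. It names in hindsight one objective $\kappa(i)$ for each rival $i$:

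$$\Phi(J)=\max_j\ \max_{\kappa:[K]\to[D]}\ \sum_{t\in J}u_{t,j}\,\min_{i\in A_t}\big(\mu_{t,j}^{\kappa(i)}-\mu_{t,i}^{\kappa(i)}\big).\tag{2}$$

To interpret (1) and (2), take any table $\nu$ and let $C=\sum_{t\in J}\|\mu_t-\nu\|_\infty$. Choosing $\psi$ and $\kappa$ optimally for $\nu$ gives

$$\sum_{t\in J}\sum_jp_{t,j}\Delta_j(\nu)\le R(J)+2C,\qquad m_j(\nu)\sum_{t\in J}u_{t,j}\le\Phi(J)+2C\quad\text{for all }j.\tag{3}$$

Suppose $R$ and $\Phi$ are small. Then, on any nearly stationary stretch, clearly dominated arms are seldom played, and every arm with a clear edge receives almost the largest share. This holds whatever happened before the stretch.

### C. A scalarized regret metric

Let $f=\min_{d\le D}\ell_d$, where each $\ell_d:\mathbb R^D\to\mathbb R$ is affine with a non-negative gradient of $\ell_1$-norm at most one. This includes the linear and Chebyshev functions of [1]. Let $T_j$ be the number of pulls of arm $j$, and let $\bar\mu_j$ be the average of $\mu_{t,j}$ over those pulls. We set

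$$R^f=\max_i\sum_tf(\mu_{t,i})-\sum_{j:T_j>0}T_j\,f(\bar\mu_j).$$

In a stationary environment, this is the scalarized regret of [1].

### D. Comparing the metrics

Two other natural regret metrics are incompatible with fairness, even when the rewards are known.

*Example 1:* Take four arms with constant rewards $(1,0)$, $(0,1)$, $(0.8,0.8)$ and $(0.85,0.1)$. All are Pareto optimal. The last is dominated by the average of the first and third, so no linear scalarization selects it. Equal play earns $(0.6625,0.475)$ per round, which the third arm beats in both objectives. The metric of [6], [7] compares the learner's cumulative reward vector with those of the arms, so it charges equal play $0.1375\,n$. In contrast, equal play has $R=\Phi=0$. □

*Example 2:* One might try to move $\min_d$ outside the sum over $t$ in (1). Let two arms pay $(0,1)$ and $(1/3,0)$ in the first half of the rounds, and $(1,0)$ and $(0,1/3)$ in the second half. If $\Phi=o(n)$ on both halves, then by (3) the second arm has total probability $n/4+o(n)$ in each half. Its total deficit against the first arm is then $n/6+o(n)$ in both objectives, so the modified regret is linear. □

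## IV. The calibrated index

### A. Optimism and tightness

Analyses of UCB algorithms rest on two facts: the index is above the mean for every arm, and it is close to the mean for the played arm. Against an adversary, these cannot both hold in each round. We require them on average, with weights that may depend on the index itself.

An *optimism test* $h$ specifies, for each round $t$ and index $U$, a non-negative table $h_t(U)$ whose entries sum to at most $1$. A *tightness test* $g$ specifies a non-negative table $g_t(U)$ whose $i$-th row sums to at most $\pi_t(U)_i$. Like the rule, $h_t$ and $g_t$ are known at the start of round $t$. When the learner produces indices $U_t$ and plays $p_t=\pi_t(U_t)$, we define

$$\mathrm{Opt}(h)=\sum_{t=1}^n\langle h_t(U_t),\mu_t-U_t\rangle,\qquad \mathrm{Tight}(g)=\sum_{t=1}^n\langle g_t(U_t),U_t-\mu_t\rangle .$$

Optimism tests may put all their weight on arms that are not played.

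Let $\mathcal D=\mathcal M-\mathcal M$, $\langle\theta,\theta'\rangle_p=\sum_ip_i\theta_i\theta'_i$ and $\|\theta\|_p^2=\langle\theta,\theta\rangle_p$. For $\eta>0$, define

$$b_\eta(p,i)=\max_{\theta\in\mathcal D}\Big(\theta_i-\frac{\|\theta\|_p^2}{4\eta}\Big),\qquad w(\eta)=\max_p\sum_ip_i\,b_\eta(p,i).\tag{4}$$

The *modulus* $w$ measures how far the mean of an arm can move while the change stays hard to detect under $p$. No adversary appears in its definition.

We always have $w(\eta)\le k\eta$. To see this, restrict the span of $\mathcal D$ to the support of $p$ and take an orthonormal basis $(a_r)$ for $\langle\cdot,\cdot\rangle_p$. Put $l_i=\sum_ra_r(i)^2$. On the support, $\theta_i\le\sqrt{l_i}\,\|\theta\|_p$, so $b_\eta(p,i)\le\eta l_i$. Finally, $\sum_ip_il_i\le k$.

### B. The algorithm

Suppose that $I_t$ has law $\bar p$ given the past. For each arm $i$, let $\theta^{(i)}$ attain $b_\eta(\bar p,i)$, and put

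$$\zeta^{(i)}=\frac{\theta^{(i)}}{2\eta},\qquad v_i=\eta\|\zeta^{(i)}\|_{\bar p}^2,\qquad c_i=\max_{y\in\mathcal M}\big(y_i-\langle\zeta^{(i)},y\rangle_{\bar p}\big).$$

The reward table is estimated by

$$\tilde X_{t,i}^d=c_i+v_i+\zeta^{(i)}_{I_t}X_{t,I_t}^d.\tag{5}$$

For $\mathcal M=[0,1]^K$, we can take $\zeta^{(i)}_j=\mathbb 1\{j=i\}\min\{1/\bar p_i,1/(2\eta)\}$, a truncated importance weight.

Given finite families $\mathcal H$ of optimism tests and $\mathcal G$ of tightness tests, and $\delta\in(0,1)$, let $L_{\mathcal H}=\ln(5|\mathcal H|/\delta)$, $L_{\mathcal G}=\ln(5|\mathcal G|/\delta)$ and $\eta'=\sqrt{L_{\mathcal G}/n}$.

**Algorithm 1: Calibrated index**

In each round $t=1,\dots,n$:

1. Form distributions $\lambda_t(h)\propto\exp\big(\eta\sum_{s<t}r_s(h)\big)$ on $\mathcal H$ and $\lambda'_t(g)\propto\exp\big(\eta'\sum_{s<t}r'_s(g)\big)$ on $\mathcal G$.
2. Let $F_t(U)=\sum_h\lambda_t(h)h_t(U)-\sum_g\lambda'_t(g)g_t(U)$.
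3. Starting from the all-ones table $U^{(1)}$, let $U^{(m+1)}$ be $U^{(m)}+F_t(U^{(m)})/(2\sqrt n)$ with its entries clipped to $[0,2]$. Let $\sigma_t$ be uniform on $U^{(1)},\dots,U^{(2KDn)}$.
4. Draw $U_t\sim\sigma_t$ and pull $I_t\sim p_t=\pi_t(U_t)$.
5. Compute $\tilde X_t$ from (5) with $\bar p=\mathbb E_{U\sim\sigma_t}\pi_t(U)$, and score the tests:

$$r_t(h)=\mathbb E_{U\sim\sigma_t}\langle h_t(U),\tilde X_t-U\rangle,\qquad r'_t(g)=\frac1{p_{t,I_t}}\sum_dg_t(U_t)^d_{I_t}\big(U_{t,I_t}^d-X_{t,I_t}^d\big).$$

In step 3, optimism tests push the index up. Tightness tests push it down, but only on arms that the rule plays. An arm that matters to the optimism tests therefore rises until it is played often enough, or until its index is too large to be wrong. Unlike the UCB1 index, this index depends on the rule.

*Theorem 1:* For any rule, any finite families $\mathcal H,\mathcal G$, any $\eta>0$ and any environment with mean columns in $\mathcal M$, Algorithm 1 satisfies the following with probability at least $1-\delta$. For all $h\in\mathcal H$ and $g\in\mathcal G$,

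$$\mathrm{Opt}(h)+\mathrm{Tight}(g)\le\frac{4L_{\mathcal H}}\eta+4\eta n+2n\,w(\eta)+5\sqrt{nL_{\mathcal G}}.$$

In particular, $\eta=\sqrt{L_{\mathcal H}/(kn)}$ gives

$$\mathrm{Opt}(h)+\mathrm{Tight}(g)\le10\sqrt{knL_{\mathcal H}}+5\sqrt{nL_{\mathcal G}}.\tag{6}$$

If both families contain the zero test, the bounds hold for each term separately.

The theorem is used as follows. Suppose the rule guarantees a comparison $\langle h_t(U)-g_t(U),U\rangle\le0$ for every index $U$. Then

$$\sum_t\langle h_t(U_t)-g_t(U_t),\mu_t\rangle\le\mathrm{Opt}(h)+\mathrm{Tight}(g).\tag{7}$$

Thus every such comparison that the rule enforces on the index also holds for the adversary's rewards, up to the error in Theorem 1.

### C. Discussion on the rate

The modulus is the right measure of difficulty for centrally symmetric classes.

*Theorem 2:* Let $D=1$, and let $\mathcal M$ be symmetric about $(\frac12,\dots,\frac12)$. For every $\eta>0$, there are a constant rule, at most $Kn^2+1$ optimism tests and two tightness tests with the following property. Suppose a method of producing indices guarantees, in every environment with means in $\mathcal M$ and with probability at least $1-1/n$, that $\mathrm{Opt}(h)+\mathrm{Tight}(g)\le B$ for all pairs of tests. Then

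$$B+1\ge\tfrac1{128}\min\{1/\eta,\ n\,w(\eta)\}.$$

Let $B^*=\sup_\eta\min\{1/\eta,nw(\eta)\}$. Theorem 2 shows that, in the worst case over rules, an error of order $B^*$ is unavoidable. Conversely, $\eta=1/(B^*+\sqrt n)$ satisfies $nw(\eta)\le B^*$. For polynomially many tests, Theorem 1 then gives error $\tilde O(B^*+\sqrt n)$. For $\mathcal M=[0,1]^K$ and $n\ge4K$, we have $B^*=\sqrt{Kn}$, the order of the total confidence width of UCB1 up to a logarithm.

## V. Calibrated multi-objective UCB algorithms

### A. The calibrated Pareto UCB

Fix an index $U$ and write $A=A(U)$. For $j\in A$ and any arm $i$, let $d(j,i)$ be the first objective with $U_j^d\ge U_i^d$. For $j\notin A$, let $a(j)$ be the first arm of $A$ that dominates $j$.

For each interval $J$ and each $\psi:[K]\to[K]$, define a pair of tests by

$$h_t(U)=\frac{\mathbb 1\{t\in J\}}{|A|}\sum_{j\in A}e_{\psi(j)}^{d(j,\psi(j))},\qquad g_t(U)=\frac{\mathbb 1\{t\in J\}}{|A|}\sum_{j\in A}e_j^{d(j,\psi(j))}.\tag{8}$$

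For each interval $J$, arm $j$ and $\kappa:[K]\to[D]$, define a pair by

$$h_t(U)=\frac{\mathbb 1\{t\in J\}}{|A|}\,e_j^{\kappa(a(j))},\qquad g_t(U)=\frac{\mathbb 1\{t\in J\}}{|A|}\,e_{a(j)}^{\kappa(a(j))}\tag{9}$$

if $j\notin A$, and by $h_t(U)=g_t(U)=0$ if $j\in A$.

**Algorithm 2: Calibrated Pareto UCB**

Run Algorithm 1 with the Pareto rule, the tests (8) and (9), and $\eta=\sqrt{L_{\mathcal H}/(kn)}$.

*Theorem 3:* In any environment with mean columns in $\mathcal M$, with probability at least $1-\delta$, Algorithm 2 satisfies on all intervals $J\subseteq[n]$ simultaneously

$$\max\{R(J),\Phi(J)\}\le B_n(\delta):=15\sqrt{kn\big(K\ln(KD)+\ln(10n^2/\delta)\big)}.$$

For $\mathcal M=[0,1]^K$, it uses a number of arithmetic operations polynomial in $K$, $D$ and $n$.

*Proof:* Each family has at most $n^2(K^K+KD^K)\le2n^2(KD)^K$ members, so the right side of (6) is at most $B_n(\delta)$. By the choice of $d(j,i)$ and $a(j)$, every pair in (8) and (9) satisfies $\langle h_t(U)-g_t(U),U\rangle\le0$. Hence (7) applies.

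Under the Pareto rule, $A_t=A(U_t)$ and $u_{t,j}=\mathbb 1\{j\notin A_t\}/|A_t|$. For the pair (8), the left side of (7) is at least the sum in (1), because a particular objective replaces the minimum. For the pair (9), it is at least the sum in (2), because the particular arm $a(j)\in A_t$ replaces the minimum. This proves the bound.

For the running time, note that scores are linear in the test. A test (8) is a sum over $j$ of terms that depend on $\psi$ only through $\psi(j)$. A test (9) is a sum, over the possible values $i$ of $a(j)$, of terms that depend on $\kappa$ only through $\kappa(i)$. For fixed $J$, and fixed $j$ in (9), the exponential weights are therefore product measures. Their masses and marginals determine $F_t$ and can be computed in polynomial time. ■

By (3), the algorithm serves the current front on every nearly stationary stretch, without knowing the change points or the amount of corruption. The number of objectives enters only through $\ln D$.

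For $k=K$, the bound is $\tilde O(K\sqrt n)$. Up to logarithms, this equals Ito's bound [18] for swap regret with a single objective and no fairness requirement. The $\Omega(\sqrt{Kn})$ lower bound of [13] applies to $R([n])$ by duplicating one objective. Thus the dependence on $n$ is optimal up to logarithms. We do not show that the dependence on $K$ is optimal.

### B. The calibrated scalarized UCB

*Proposition 1:* Let $f$ be as in Section III-C, and let the rule pull the first arm that maximizes $f(U_i)$. With suitable tests, Algorithm 1 guarantees in any environment with mean columns in $\mathcal M$, with probability at least $1-\delta$,

$$R^f\le10\sqrt{kn\ln(5K/\delta)}+5\sqrt{n\big(K\ln D+\ln(5/\delta)\big)}.$$

*Proof:* For each arm $i$, let $h^i(U)$ have in row $i$ the gradient of an $\ell_d$ that attains $f(U_i)$, and zeros elsewhere. For each $\kappa:[K]\to[D]$, let $g^\kappa(U)$ have the gradient of $\ell_{\kappa(I)}$ in the row of the chosen arm $I$, and zeros elsewhere. Since $f(U_i)\le f(U_I)\le\ell_{\kappa(I)}(U_I)$, we have

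$$f(\mu_{t,i})\le\ell_{\kappa(I_t)}(\mu_{t,I_t})+\langle h^i(U_t),\mu_t-U_t\rangle+\langle g^\kappa(U_t),U_t-\mu_t\rangle.$$

Sum over $t$, choose $\kappa(j)$ so that $\ell_{\kappa(j)}(\bar\mu_j)=f(\bar\mu_j)$, and apply (6). ■

## VI. One algorithm for stochastic and adversarial rewards

Algorithm 2 does not retain a gap-dependent guarantee. We recover one by starting with a policy for stationary rewards and monitoring its assumption. This policy measures time by a clock that advances by the probability of a favoured arm.

Let $L=\ln(4KDn/\delta)$ and $\Lambda=325L(1+2\ln n)$.

**Algorithm 3: Two-phase Pareto UCB**

Start with all arms *active*, $s_0=0$, and $\bar s_j=\infty$ and $\mathcal B_j=[0,1]^D$ for all $j$. In each round $t$:

1. Put $q_{t,j}=1$ for active arms and $q_{t,j}=\bar s_j/s_{t-1}$ for the others. Put $\gamma_t=1/\sum_jq_{t,j}$ and $s_t=s_{t-1}+\gamma_t$. Pull $I_t\sim p_t$, where $p_{t,j}=\gamma_tq_{t,j}$.
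2. If $s_t<L$, go to the next round. Otherwise compute

$$y_{t,j}=\frac1{s_t}\sum_{r\le t}\frac{\mathbb 1\{I_r=j\}X_{r,j}}{q_{r,j}},\qquad \rho_t=3\sqrt{\frac L{s_t}},\qquad\rho_{t,j}=3\sqrt{\frac L{\min\{s_t,\bar s_j\}}}.$$

3. Intersect each $\mathcal B_j$ with $\{y:\|y-y_{t,j}\|_\infty\le\rho_{t,j}\}$. If some $\mathcal B_j$ becomes empty, *switch*: spend all remaining rounds on a fresh run of Algorithm 2 with parameters $n$ and $\delta/2$.
4. Otherwise, simultaneously deactivate every active $j$ for which some active $i$ has $y_{t,i}^d-y_{t,j}^d>4\rho_t$ for all $d$, and set $\bar s_j=s_t$ for these arms.

*Theorem 4:* In any environment with mean columns in $\mathcal M$, Algorithm 3 satisfies the following with probability at least $1-\delta$.

(i) $\max\{R([n]),\Phi([n])\}\le3\sqrt{\Lambda Kn}+1+B_n(\delta/2)$.

(ii) If the environment is stationary, then $u_{t,j}=0$ for every round $t$ and every $j\in A(\mu)$, and

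$$R([n])\le\min\Big\{\sum_{j:\Delta_j(\mu)>0}\frac\Lambda{\Delta_j(\mu)},\ \sqrt{\Lambda Kn}\Big\}.$$

Part (ii) needs no separation between the optimal arms, and it holds with ties. It also controls the variance measure of [1], which we read as the empirical variance $\phi$ of the counts $T_j$ over $j\in A(\mu)$. On the event in (ii), $\phi$ is at most the average over $A(\mu)$ of $(T_j-\sum_tp_{t,j})^2$. These squared martingales have total expectation at most $n$. Since $\phi\le n^2$ always, $\delta=n^{-2}$ gives $\mathbb E\phi\le n/|A(\mu)|+1$.

With this $\delta$, the regret has one more logarithmic factor than that of Pareto UCB1. Some loss is unavoidable even for $D=1$: no policy with $O(\log n)$ stochastic pseudo-regret has $\tilde O(\sqrt n)$ expected regret against adaptive adversaries [20].

## VII. Conclusion

We showed that the design of [1], a confidence index followed by an order relationship, does not need stochastic rewards. A calibrated index exists for every known rule and every finite family of tests. For centrally symmetric convex classes, its worst-case error is characterized by a statistical modulus, up to logarithms and an additive $\tilde O(\sqrt n)$. With the Pareto rule, the index yields low regret and fair play of non-convex fronts against adaptive adversaries, in the sense of (1) and (2). On the whole horizon, these guarantees can be combined with polylogarithmic regret and equal treatment of all optimal arms in stationary environments. We have not determined the best dependence on $K$ in Theorem 3, and we have not evaluated the algorithms experimentally.

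## Appendix

We write $\mathbb E_t$ for expectation given the past and the environment's choice of law in round $t$, and $\mathbb E_\sigma$ for the average over $U\sim\sigma_t$. We use $e^x\le1+x+x^2$ for $x\le1$. We also use Hoeffding's lemma: $\mathbb Ee^{aZ}\le\exp(a\mathbb EZ+a^2l^2/8)$ if $Z$ takes values in an interval of length $l$.

### A. Proof of Theorem 1

**The variational inequality.** $F_t(U)$ is a difference of two non-negative tables of Euclidean norm at most $1$, so $\|F_t(U)\|^2\le2$. Let $V\in[0,2]^{K\times D}$. Clipping does not increase the distance to $V$, so

$$\|U^{(m+1)}-V\|^2\le\|U^{(m)}-V\|^2-\frac1{\sqrt n}\langle F_t(U^{(m)}),V-U^{(m)}\rangle+\frac1{2n}.$$

Sum over $m\le2KDn$ and use $\|U^{(1)}-V\|^2\le KD$. This gives

$$\mathbb E_\sigma\langle F_t(U),V-U\rangle\le1/\sqrt n\qquad\text{for all }V\in[0,2]^{K\times D}.\tag{10}$$

**The estimator.** Fix $t$ and $i$, and write $\theta=\theta^{(i)}$, $\zeta=\zeta^{(i)}$ and $\beta_i=\theta_i-\|\theta\|_{\bar p}^2/(2\eta)$. First-order optimality of $\theta$ in (4) gives

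$$\theta'_i-\langle\zeta,\theta'\rangle_{\bar p}\le\beta_i\qquad\text{for all }\theta'\in\mathcal D.$$

Taking $\theta'=0$ shows that $\beta_i\ge0$. The inequality also shows that $y_i-\langle\zeta,y\rangle_{\bar p}$ lies in $[c_i-\beta_i,c_i]$ for all $y\in\mathcal M$. Since $I_t$ has law $\bar p$ and is independent of $X_t$ given the past,

$$\mu_{t,i}^d+v_i\le\mathbb E_t\tilde X_{t,i}^d\le\mu_{t,i}^d+v_i+\beta_i.$$

Define the table $V_t$ by $V_{t,i}^d=\mathbb E_t\tilde X_{t,i}^d+v_i$. We have $v_i=\|\theta\|_{\bar p}^2/(4\eta)$, so $\beta_i+v_i=b_\eta(\bar p,i)$ and $\beta_i+2v_i=\theta_i\le1$. Therefore

$$0\le V_{t,i}^d-\mu_{t,i}^d\le\min\{1,\ 2b_\eta(\bar p,i)\}.\tag{11}$$

In particular, $V_t\in[0,2]^{K\times D}$.

Let $\xi=\tilde X_t-\mathbb E_t\tilde X_t$. The entries of $\zeta$ are at most $1/(2\eta)$ in absolute value, so $|\xi_i^d|\le1/\eta$. Also $\mathbb E_t(\xi_i^d)^2\le v_i/\eta$.

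Let $\bar h$ be a non-negative table with sum at most $1$ that is determined by the past. Cauchy–Schwarz gives $\langle\bar h,\xi\rangle^2\le\sum_{i,d}\bar h_i^d(\xi_i^d)^2$. Hence $\mathbb E_te^{\pm\eta\langle\bar h,\xi\rangle}\le\exp(\eta\sum_{i,d}\bar h_i^dv_i)$, and so

$$\mathbb E_te^{\eta\langle\bar h,\mu_t-\tilde X_t\rangle}\le1,\qquad\mathbb E_te^{\eta\langle\bar h,\tilde X_t-V_t\rangle}\le1.\tag{12}$$

**Optimism tests.** Put $\bar h_t=\mathbb E_\sigma h_t(U)$, and let

$$\alpha_t(h)=\mathbb E_\sigma\langle h_t(U),V_t-U\rangle\in[-2,2],\qquad\alpha_t=\sum_h\lambda_t(h)\alpha_t(h).$$

Then $r_t(h)=\alpha_t(h)+\langle\bar h_t,\tilde X_t-V_t\rangle$. Let $W_t=|\mathcal H|^{-1}\sum_h\exp(\eta\sum_{s\le t}r_s(h))$, so that $W_0=1$. By (12) and Hoeffding's lemma,

$$\mathbb E_t\frac{W_t}{W_{t-1}}\le\sum_h\lambda_t(h)e^{\eta\alpha_t(h)}\le e^{\eta\alpha_t+2\eta^2}.$$

Each of the following statements holds for all $h\in\mathcal H$ simultaneously, with probability at least $1-\delta/5$:

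$$\sum_tr_t(h)\le\sum_t\alpha_t+2\eta n+L_{\mathcal H}/\eta,$$

$$\sum_t\mathbb E_\sigma\langle h_t(U),\mu_t-U\rangle\le\sum_tr_t(h)+L_{\mathcal H}/\eta,$$

$$\mathrm{Opt}(h)\le\sum_t\mathbb E_\sigma\langle h_t(U),\mu_t-U\rangle+3\sqrt{nL_{\mathcal H}/2}.$$

The first is Markov's inequality for $W_n\exp(-\eta\sum_t\alpha_t-2\eta^2n)$. In the second, the two sums differ by $\sum_t\langle\bar h_t,\mu_t-\tilde X_t\rangle$, and we use (12), Markov's inequality and a union bound. The third is the Azuma–Hoeffding inequality for terms in $[-2,1]$, with a union bound.

**Tightness tests.** The row constraint on $g_t$ gives $r'_t(g)\in[-1,2]$. Given the past and $U_t$, the mean of $r'_t(g)$ is $\langle g_t(U_t),U_t-\mu_t\rangle$. Let

$$g^\lambda_t=\sum_g\lambda'_t(g)g_t,\qquad\alpha'_t=\mathbb E_\sigma\langle g_t^\lambda(U),U-\mu_t\rangle.$$

Hoeffding's lemma gives $\sum_g\lambda'_t(g)\mathbb E_te^{\eta'r'_t(g)}\le\exp(\eta'\alpha'_t+9\eta'^2/8)$. We apply the same potential argument as above, and then the Azuma–Hoeffding inequality. Each of the following holds for all $g\in\mathcal G$ with probability at least $1-\delta/5$:

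$$\sum_tr'_t(g)\le\sum_t\alpha'_t+\tfrac{17}8\sqrt{nL_{\mathcal G}},\qquad\mathrm{Tight}(g)\le\sum_tr'_t(g)+3\sqrt{nL_{\mathcal G}/2}.$$

**Cancellation.** The table $V_t$ is unknown to the learner and depends on $\sigma_t$. This is harmless, because (10) holds for every table in the cube. The $i$-th row of $\mathbb E_\sigma g_t^\lambda(U)$ sums to at most $\bar p_i$. So (10) and (11) give

$$\alpha_t+\alpha'_t=\mathbb E_\sigma\langle F_t(U),V_t-U\rangle+\mathbb E_\sigma\langle g_t^\lambda(U),V_t-\mu_t\rangle\le\frac1{\sqrt n}+2w(\eta).$$

Adding the five probabilistic inequalities, we obtain

$$\mathrm{Opt}(h)+\mathrm{Tight}(g)\le\frac{2L_{\mathcal H}}\eta+2\eta n+2nw(\eta)+\sqrt n+3\sqrt{nL_{\mathcal H}/2}+5\sqrt{nL_{\mathcal G}}.$$

Finally, $\sqrt n+3\sqrt{nL_{\mathcal H}/2}\le4\sqrt{nL_{\mathcal H}}\le2L_{\mathcal H}/\eta+2\eta n$. This proves the first bound, and (6) follows from $w(\eta)\le k\eta$ and $k\ge1$. □

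### B. Proof of Theorem 2

Let $p$ attain $w(\eta)$, and let $\pi_t\equiv p$. The optimism tests are $0$ and $\mathbb 1\{t\in J\}e_i$, for all arms $i$ and intervals $J$. The tightness tests are $0$ and $p$. The zero tests imply that $B\ge0$, and that $B$ bounds each test separately. We may assume $B+1<1/(128\eta)$.

Let $P_0$ be the environment with independent Bernoulli$(\frac12)$ rewards. For an interval $J$, put $Z_{i,J}=\sum_{t\in J}(U_{t,i}-\frac12)$. Under $P_0$, we have $Z_{i,J}\ge-B$ with probability at least $1-1/n$, and always $Z_{i,J}\ge-|J|/2$. Thus

$$\mathbb E_0Z_{i,J}\ge-B-|J|/n.\tag{13}$$

**One window.** Fix $i$ with $b_\eta(p,i)>0$. Let $\theta$ attain this maximum, and put $\epsilon=\theta_i$. Then $b_\eta(p,i)\le\epsilon\le1$ and $\|\theta\|_p^2\le4\eta\epsilon$. Let $l=\lfloor16B/\epsilon\rfloor+1$, so that $16B<l\epsilon\le16B+1$.

For an interval $J$ of length $l$, let $P_J$ have Bernoulli means $\frac12+\theta/4$ on $J$ and $\frac12$ elsewhere. By symmetry and convexity, these mean vectors lie in $\mathcal M$.

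For $|x|\le\frac14$, we have $\mathrm{kl}(\frac12,\frac12+x)=-\frac12\ln(1-4x^2)\le\frac83x^2$. Arms are drawn from $p$ whatever the index. So the Kullback–Leibler divergence between the learner's views under $P_0$ and $P_J$ is at most

$$l\|\theta\|_p^2/6\le\tfrac23\eta(16B+1)\le\tfrac1{12}.$$

By Pinsker's inequality, their total variation distance is below $\frac14$.

Under $P_J$, optimism gives $Z_{i,J}\ge l\epsilon/4-B\ge3l\epsilon/16$ with probability at least $1-1/n$. Under $P_0$, the event $Z_{i,J}\ge3l\epsilon/16$ therefore has probability at least $\frac34-1/n$. Also under $P_0$, we have $Z_{i,J}\ge-l\epsilon/16$ except with probability $1/n$. Hence

$$\mathbb E_0Z_{i,J}\ge-\frac{l\epsilon}{16}+\frac{l\epsilon}4\Big(\frac34-\frac1n\Big)-\frac l{2n}\ge l\Big(\frac\epsilon8-\frac1n\Big).$$

**All windows.** Split $[n]$ into $\lfloor n/l\rfloor$ such windows and a remainder shorter than $l$. Applying (13) to the remainder gives

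$$\mathbb E_0Z_{i,[n]}\ge\frac{(n-l)\epsilon}8-1-B\ge\frac{n\,b_\eta(p,i)}8-3B-\frac98.$$

By (13), the final bound also holds when $b_\eta(p,i)=0$. Averaging over $i\sim p$ gives $\mathbb E_0\mathrm{Tight}(p)\ge nw(\eta)/8-3B-9/8$.

On the other hand, $\mathrm{Tight}(p)\le3n/2$ always, so $\mathbb E_0\mathrm{Tight}(p)\le B+3/2$. It follows that $B+1\ge nw(\eta)/32$. □

### C. Proof of Theorem 4

Before the switch, some arm is always active, since an active arm with the largest $y_{t,i}^1$ is not deactivated. Thus $\gamma_t\le1$, $s_t\le n$ and $u_{t,j}=\gamma_t(1-q_{t,j})$, and every active arm belongs to $A_t$. Each $q_{t,j}$ is non-increasing in $t$.

**Concentration.** Fix $j$ and $d$, and let

$$\xi_t=\mathbb 1\{I_t=j\}X_{t,j}^d/q_{t,j}-\gamma_t\mu_{t,j}^d.$$

Then $\mathbb E_t\xi_t=0$, $|\xi_t|\le1/q_{t,j}$ and $\mathbb E_t\xi_t^2\le\gamma_t/q_{t,j}$. For an integer $N\le n$ and either sign, the process

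$$\exp\sum_{r\le t}\Big(\pm\frac{\xi_r}N-\frac{\gamma_r}{q_{r,j}N^2}\Big)$$

is a supermartingale if we omit all rounds after the switch and all rounds with $q_{r,j}<1/N$. We apply the maximal inequality and a union bound over the $2KDn$ choices of sign, $j$, $d$ and $N$. With probability at least $1-\delta/2$,

$$\Big|\sum_{r\le t}\xi_r\Big|\le NL+\frac{s_t}{Nq_{t,j}}\qquad\text{whenever }N\ge1/q_{t,j}.$$

We work on this event.

If $s_t\ge L$, then $q_{t,j}s_t\ge\min\{s_t,\bar s_j\}\ge L$. So $x=\sqrt{s_t/(q_{t,j}L)}$ lies in $[1/q_{t,j},n]$. Taking $N=\lceil x\rceil\le2x$ gives

$$\Big\|y_{t,j}-\frac1{s_t}\sum_{r\le t}\gamma_r\mu_{r,j}\Big\|_\infty\le\rho_{t,j}.\tag{14}$$

**A stationary reference.** Let $\tau$ be the number of rounds completed before the round that triggers the switch, with $\tau=n$ if there is no switch. Choose $\nu_j\in\mathcal B_j$ as it stands after round $\tau$. In a stationary environment, (14) shows that $\mu_j$ never leaves $\mathcal B_j$. In that case $\tau=n$, and we take $\nu=\mu$.

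Write $\Delta_j=\Delta_j(\nu)\le1$. For each $j$, choose $j^*\in A(\nu)$ with $\nu_{j^*}^d\ge\nu_j^d+\Delta_j$ for all $d$. Note that $\Delta_{j^*}=0$.

For $t\le\tau$ with $s_t\ge L$, we have $\|y_{t,j}-\nu_j\|_\infty\le\rho_{t,j}$. If $j$ is deactivated in round $t$, it follows that $\Delta_j>2\rho_t$. This has two consequences. First, arms with $\Delta_j=0$ stay active. Second, $2\rho_{t,j}\le\max\{2\rho_t,\Delta_j\}$ in all these rounds. Together with (14), this gives for all $t\le\tau$

$$\Big|\sum_{r\le t}\gamma_r(\mu_{r,j}^d-\nu_j^d)\Big|\le s_t\Delta_j+6\sqrt{Ls_t}.\tag{15}$$

When $s_t<L$, (15) holds trivially, since the left side is at most $s_t$.

**The share of each arm.** Let $P_j=\sum_{t\le\tau}p_{t,j}$, and suppose $\Delta_j>0$. If $j$ is still active after a round $t\le\tau$ with $s_t\ge L$, then comparison with the active arm $j^*$ gives $\Delta_j\le6\rho_t$. So $s_t\le324L/\Delta_j^2$, which also holds when $s_t<L$. The clock advances by at most $1$ per round, and hence $\min\{\bar s_j,s_\tau\}\le325L/\Delta_j^2$.

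After deactivation, $p_{t,j}=\bar s_j\gamma_t/s_{t-1}\le2\bar s_j\ln(s_t/s_{t-1})$. Summing over $t$ gives $P_j\le(1+2\ln n)\min\{\bar s_j,s_\tau\}$. Therefore

$$P_j\Delta_j^2\le\Lambda\qquad\text{for every }j.\tag{16}$$

In a stationary environment, $R([n])=\sum_jP_j\Delta_j$. By (16), each non-zero term is at most $\min\{\Lambda/\Delta_j,\sqrt{\Lambda P_j}\}$, and $\sum_j\sqrt{\Lambda P_j}\le\sqrt{\Lambda Kn}$. Pareto optimal arms stay active, so their shortfall is zero. This proves (ii).

**Weighted sums.** Let $1\ge q_1\ge\dots\ge q_\tau\ge q_{\tau+1}=0$, and put $Q=\sum_{t\le\tau}q_t\gamma_t$. The numbers $q_t-q_{t+1}$ are non-negative and sum to at most $1$, and $\sum_t(q_t-q_{t+1})s_t=Q$. Summation by parts, (15) and Cauchy–Schwarz give, for every arm $i$,

$$\Big|\sum_{t\le\tau}q_t\gamma_t(\mu_{t,i}^d-\nu_i^d)\Big|\le Q\Delta_i+6\sqrt{LQ}.\tag{17}$$

**Regret before the switch.** Fix arms $j$ and $i$. Some objective $d$ has $\nu_{i^*}^d-\nu_j^d\le\Delta_j$, and hence $\nu_i^d-\nu_j^d\le\Delta_j-\Delta_i$. Apply (17) to both arms with $q_t=q_{t,j}$, and then use (16):

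$$\sum_{t\le\tau}p_{t,j}(\mu_{t,i}^d-\mu_{t,j}^d)\le P_j(\Delta_j-\Delta_i)+P_j(\Delta_i+\Delta_j)+12\sqrt{LP_j}\le3\sqrt{\Lambda P_j}.$$

Taking $i=\psi(j)$ and summing over $j$ gives $R([\tau])\le3\sqrt{\Lambda Kn}$.

**Unfairness before the switch.** Fix $j$ and $\kappa$, and put $d=\kappa(j^*)$. Since $j^*\in A_t$ for all $t\le\tau$, the sum in (2) is at most

$$\sum_{t\le\tau}\gamma_t(1-q_{t,j})(\mu_{t,j}^d-\mu_{t,j^*}^d).$$

Apply (17) to the arms $j$ and $j^*$, once with $q_t=1$ and once with $q_t=q_{t,j}$. The sum is then at most

$$-(s_\tau-P_j)\Delta_j+\big(s_\tau\Delta_j+12\sqrt{Ls_\tau}\big)+\big(P_j\Delta_j+12\sqrt{LP_j}\big)\le2P_j\Delta_j+24\sqrt{Ln}.$$

By (16) and $K\ge2$, this is at most $4\sqrt{\Lambda n}\le3\sqrt{\Lambda Kn}$.

**After the switch.** Both $R$ and $\Phi$ are subadditive over consecutive intervals. The round that triggers the switch contributes at most $1$ to each. Condition on the history up to the switch, and extend the environment arbitrarily beyond round $n$. Theorem 3 then bounds the contribution of the remaining rounds by $B_n(\delta/2)$, with probability at least $1-\delta/2$. This proves (i). □
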